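# Transition to Interpolation in the State Evolution of the Bootstrap-Averaged Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap averaging of generalized approximate message passing for the elastic net gives an unbiased estimator whose variance is described by a state evolution (SE). Takahashi minimized this variance numerically, observed a transition to an ensemble of interpolators, and asked whether the minimizer is unique. We analyze this minimization over the fixed points of the SE, for a fixed $\ell_1$-ratio $\gamma\in(0,1]$ and positive noise variance. First, resampling strictly improves on the best single estimator for every nonzero signal distribution of finite variance. Second, suppose that a fraction $\rho\in(0,1)$ of the signal entries is nonzero and follows a fixed sub-Gaussian law with uncentered kurtosis $K$. Then every optimal ensemble interpolates when the measurement ratio $\alpha$ is small, and none does when it is large. As $\rho\to0$ at fixed noise variance, the two phases are separated by the sharp threshold $(4/K)\rho\log(1/\rho)$ for the lasso and $(2/K)\rho\log(1/\rho)$ for $\gamma<1$. Third, for the lasso with a nearly dense Gauss–Bernoulli signal, $\alpha>1$, and small noise, the transition is discontinuous and the minimizer is not unique.

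## I. Introduction

We study the linear measurement
$$\mathbf y=X\mathbf w_0+\boldsymbol\epsilon \tag{1}$$
in the limit $M,N\to\infty$, $M/N\to\alpha\in(0,\infty)$. The matrix $X\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, the noise is $\mathcal N(0,\Delta I_M)$ with $\Delta>0$, and the entries of $\mathbf w_0$ are i.i.d. copies of a variable $W$.

Generalized approximate message passing (GAMP) [1] for the elastic net produces an estimator that behaves like $\mathbf w_0$ plus white Gaussian noise. The variance of this noise determines the power of tests on the coefficients [2]. Takahashi [3] averaged this estimator over bootstrap samples. He minimized its variance numerically, using the state evolution (SE) of AMP with resampling (AMPR) [4]. For Gauss–Bernoulli signals he found a region in which the optimal regularization strength vanishes and every member of the ensemble interpolates its sample. The uniqueness of the optimizer was left open.

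The benefit of under-regularized members goes back to Sollich and Krogh [5]. For the ridge penalty, subsampling and regularization are interchangeable, and the best ensemble of interpolators ties with tuned ridge regression [6], [7]. For general convex penalties, Koriyama et al. [8] proved a formula for the limiting risk of subsample ensembles, but their comparisons of tuned lasso ensembles are numerical. Without resampling, the lasso risk is quasi-convex in the regularization strength [9]. To our knowledge, the transition for sparse signals has been neither proved nor located.

Our results concern the fixed points of the SE, with the $\ell_1$-ratio $\gamma\in(0,1]$ held fixed. They are as follows.

- If $0<\mathbb EW^2<\infty$, an optimal ensemble exists and strictly beats every estimator without resampling. The bootstrap and subsampling attain the same variances (Section III).
- Let a fraction $\rho\in(0,1)$ of the entries be nonzero, with a fixed sub-Gaussian law. The optimum interpolates for small $\alpha$ and is regularized for large $\alpha$. As $\rho\to0$ with $\Delta$ fixed, the transition is sharp, and its leading-order location does not depend on $\Delta$. For the lasso with Gaussian nonzero entries it is $\frac43\rho\log(1/\rho)$, two thirds of the noiseless recovery threshold of [10] (Section IV).
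- For the lasso with Gaussian nonzero entries, any $\alpha>1$, and all small $\Delta$, there is a value of $\rho$ at which an interpolating ensemble and a regularized ensemble are both optimal. This answers the uniqueness question of [3] in the negative (Section V).

Averaging convolves a thresholding rule with a Gaussian, as Bühlmann and Yu observed [11]. We show that the available smoothing is limited by one inequality, which is an equality exactly for interpolators. For a very sparse signal, the ideal smoothing matches the cubic term of the averaged denoiser to that of the posterior mean. The transition occurs where the inequality forbids this match.

### A. Notation

$Z,Z'$ are standard Gaussian variables, independent of each other and of $W$. We write $\varphi_t$ for the density of $\mathcal N(0,t^2)$, $\varphi=\varphi_1$, and $\bar\Phi(z)=\mathbb P(Z>z)$. We set $m_j=\mathbb EW^j$ for $j=2,4$, and $S_\theta(u)=\operatorname{sgn}(u)(|u|-\theta)_+$. The constant $C$ may change from line to line and depends only on quantities that are held fixed. Throughout, $0<m_2<\infty$.

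## II. Background on AMPR

### A. The ensemble

Each member of the ensemble minimizes
$$\sum_{\mu=1}^M\frac{c_\mu}2(y_\mu-\mathbf x_\mu^\top\mathbf w)^2+\lambda\sum_{i=1}^N\Big(\gamma|w_i|+\frac{1-\gamma}2w_i^2\Big). \tag{2}$$
The weights are distributed as a variable $c$ of mean one. For the *bootstrap*, $\mu_Bc\sim\mathrm{Poisson}(\mu_B)$ with $\mu_B\in(0,\infty]$. For *subsampling*, $\mu_Bc\sim\mathrm{Bernoulli}(\mu_B)$ with $\mu_B\in(0,1]$. In both schemes the right endpoint means $c\equiv1$, that is, no resampling.

### B. SE of AMPR

For $\theta\ge0$ and $0<\tau\le\sigma$, put
$$\nu=\frac{1-\gamma}\gamma,\qquad \kappa=\frac1{1+\nu\theta},\qquad g=\kappa S_\theta,\qquad g_t(y)=\mathbb E\,g(y+tZ).$$
Let $s^2=\sigma^2-\tau^2$, $Y=W+\tau Z$, and $U=Y+sZ'$. Define
$$\mathcal E(\tau,\theta,\sigma)=\mathbb E(g_s(Y)-W)^2,\qquad \mathcal E_1(\theta,\sigma)=\mathbb E(g(U)-W)^2,\qquad d=\mathbb E\,g'(U). \tag{3}$$
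Here $\mathcal E$ is the error of the average and $\mathcal E_1$ is the error of one member.

With $\omega\ge0$ and $p=c/(c+\omega)$, where $0/0=0$, the fixed-point equations of the SE [3], [4] are
$$\alpha\tau^2=\Delta+\mathcal E,\qquad \alpha\,\mathbb Ep=d,\qquad d\sigma^2\,\mathbb Ep=(\Delta+\mathcal E_1)\,\mathbb Ep^2,\qquad \gamma\lambda=\theta d\omega. \tag{4}$$
In the notation of [3], $\tau^2=\hat\chi/\hat Q^2$, $s^2=\hat v/\hat Q^2$, $\theta=\gamma\lambda/\hat Q$, and $\omega=1/\chi$. The update of $\hat v$ printed in Algorithm 2 of [3] omits $\Delta$. We include it, as Algorithm 1 and Proposition 4 there require.

The variance of the averaged unbiased estimator is $\tau^2$. An *optimizer* is a solution of (4) with the smallest $\tau$ among all solutions for all $(\mu_B,\lambda)$.

A solution is *regularized* if $\lambda>0$, and *interpolating* if $\omega=0$. In the latter case $\lambda=0$ and $\alpha\mathbb P(c>0)=d<1$, so each sample has fewer distinct points than unknowns. The remaining case, $\theta=0$, is least squares.

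For the subsampled lasso with $\lambda>0$, the SE is known to be exact. Equations (4) have a unique solution, and the mean squared error of the average over $B$ independent subsamples of size $\lfloor\mu_BM\rfloor$ converges in probability to $\mathcal E+(\mathcal E_1-\mathcal E)/B$. This is [8, Theorem 1 and Corollary 3], with uniqueness for one member supplied by [12]. For the bootstrap, (4) was derived by the replica method [4]. Our proofs use only (3) and (4).

Since $g$ is odd, we may assume that $W$ is symmetric. We will often use
$$2\frac{\partial g_t(y)}{\partial (t^2)}=g_t''(y)=\kappa[\varphi_t(y-\theta)-\varphi_t(y+\theta)]=2\kappa\varphi_t(\theta)e^{-y^2/2t^2}\sinh\frac{\theta y}{t^2}. \tag{5}$$
Thus, for $y\ge0$, $g_t(y)$ is convex in $y$ and nondecreasing in $t$.

## III. Variance optimization

We first eliminate the resampling scheme.

**Proposition 1.** *In either scheme, $(\tau,\theta,\sigma)$ is part of a solution of (4) if and only if $\alpha\tau^2=\Delta+\mathcal E$ and*
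$$D(\theta,\sigma):=d\sigma^2-\mathcal E_1\le\Delta. \tag{6}$$
*The solution is interpolating if and only if $D=\Delta$. It has no resampling if and only if $\sigma=\tau$.*

*Proof.* Since $0\le p\le1$, (4) implies (6). Equality holds exactly when $p\in\{0,1\}$ almost surely, that is, when $\omega=0$.

Conversely, assume the two conditions. We must realize the moments
$$\mathbb Ep=p_1:=d/\alpha,\qquad \mathbb Ep^2=p_2:=p_1d\sigma^2/(\Delta+\mathcal E_1)\le p_1.$$
The Gaussian Poincaré inequality and $g'^2\le g'$ give $\mathcal E_1-\mathcal E=\mathbb E\operatorname{Var}(g(U)\mid Y)\le ds^2$. Hence
$$d\sigma^2\le\Delta+\mathcal E_1\le\alpha\tau^2+ds^2.$$
The first inequality is strict if $\theta=0$, and the second is strict if $\theta,s>0$. So $d\le\alpha$, strictly if $s>0$. It follows that $p_2/p_1^2=\alpha\sigma^2/(\Delta+\mathcal E_1)$ equals one if $s=0$ and exceeds one otherwise. As $p$ is constant exactly when $c\equiv1$, this proves the last claim. For $s=0$ we take $\omega=1/p_1-1$.

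For $s>0$ we have $p_1^2<p_2\le p_1<1$. Whenever $\mathbb P(c>0)\ge p_1$, a unique $\omega$ gives $\mathbb Ep=p_1$, and it is continuous in $\mu_B$. Along this curve, $\mathbb Ep^2$ equals $p_1$ at the smallest $\mu_B$ and tends to $p_1^2$ as $c\to1$. It therefore takes the value $p_2$. The last equation of (4) defines $\lambda$. ∎

Call $(\theta,\sigma)$ *admissible* if (6) holds. This condition involves neither $\tau$ nor $\alpha$. Since $\Delta>0$, the intermediate value theorem gives a **descent principle**: if $(\theta,\sigma)$ is admissible, $\tau\le\sigma$, and $\Delta+\mathcal E(\tau,\theta,\sigma)<\alpha\tau^2$, then $(\tau',\theta,\sigma)$ is a solution for some $\tau'<\tau$.

For the lasso ($\gamma=1$), put $h(u)=u-g(u)$ and $h_s(y)=y-g_s(y)$. Stein's identity gives
$$\mathcal E=\tau^2-2\tau^2\,\mathbb P(|U|\le\theta)+\mathbb E\,h_s(Y)^2,\qquad D=\sigma^2\,\mathbb P(|U|\le\theta)-\mathbb E\,h(U)^2. \tag{7}$$

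**Theorem 1 (resampling always helps).** *Let $\alpha,\Delta>0$, $\gamma\in(0,1]$, and $0<m_2<\infty$. Optimizers exist. Every optimizer minimizes $\mathcal E(\tau,\cdot,\cdot)$ over the admissible pairs with $\sigma\ge\tau$, and satisfies*
$$\theta>0,\qquad\sigma>\tau,\qquad\mathcal E\le\min_{\theta'}\mathcal E_1(\theta',\tau)<\min(m_2,\tau^2).$$
*In particular, every solution without resampling has a strictly larger variance.*

*Proof. Step 1: the tuned single estimator.* Fix $\sigma=\tau$. Let $f$ be the density of $Y$, and let $\bar w(y)=\mathbb E[W\mid Y=y]$, which is odd and strictly increasing. For $u>\theta$,
$$\partial_\theta g(u)=-\kappa(1+\nu g(u)),\qquad u-g(u)=\theta(1+\nu g(u)). \tag{8}$$
At $\theta=0$, $\mathcal E_1$ equals $\tau^2$ and has derivative $-2\mathbb E[\tau Z(\operatorname{sgn}Y+\nu Y)]<0$. As $\theta\to\infty$, it tends to $m_2$.

For the lasso, (7) gives $\partial_\theta\mathcal E_1=4[\theta\,\mathbb P(Y>\theta)-\tau^2f(\theta)]$. For $u\ge1$ we have $\tau^2(\log f)'(u)=\bar w(u)-u\ge\bar w(1)-u$. Comparison with a Gaussian hazard rate yields
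$$\tau^2f(\theta)/\mathbb P(Y>\theta)\le\theta-\bar w(1)+O(1/\theta).$$
So the derivative is eventually positive, and $\mathcal E_1<m_2$ for large $\theta$. By convexity in $\kappa$, the same holds for $\gamma<1$.

Thus $\mathcal E_1$ attains its minimum, which is below $\min(m_2,\tau^2)$, only at interior points $\theta$. By Stein's identity, $D=\mathbb E[(g(Y)-W)(Y-g(Y))]$. At a minimizer, (8) shows that the event $|Y|>\theta$ contributes zero. Hence $D=-\mathbb E[\bar w(Y)Y;\,|Y|\le\theta]\le0<\Delta$.

*Step 2: existence.* Solutions exist, by Step 1 and descent from a large $\tau$. Take solutions with $\tau$ tending to its infimum $\tau_\star\ge\sqrt{\Delta/\alpha}$.

If $\theta\to\infty$ with $\sigma$ bounded, then $\mathcal E\to m_2$. If $\sigma\to\infty$, pass to a subsequence with $\theta/\sigma\to\zeta\in[0,\infty]$ and $\kappa\to\kappa_0$. Dividing (6) by $\sigma^2$ gives
$$2\kappa_0\bar\Phi(\zeta)\le\kappa_0^2\,\mathbb ES_\zeta(Z)^2.$$
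For finite $\zeta$ we have $\mathbb ES_\zeta(Z)^2=2\bar\Phi(\zeta)-\zeta\,\mathbb E|S_\zeta(Z)|$. So $2\kappa_0\bar\Phi(\zeta)$ is $0$ or $1$. This number is the pointwise limit of $g_s'$, and therefore $\mathcal E$ tends to $m_2$ or $\tau_\star^2$.

In each case $\alpha\tau_\star^2\ge\Delta+\min(m_2,\tau_\star^2)$. Step 1 and descent then give a solution with $\tau<\tau_\star$, which is impossible. So $(\theta,\sigma)$ stays bounded, and any limit point is an optimizer.

*Step 3: properties.* Descent gives the minimizing property. Step 1 then gives the bound on $\mathcal E$, which excludes $\theta=0$. If $\sigma=\tau$, then $\theta$ minimizes $\mathcal E_1(\cdot,\tau)$, so $D<\Delta$ and $\sigma$ may be increased. By (5),
$$\frac{\partial\mathcal E}{\partial (s^2)}=2\kappa\,\mathbb E[(g_s(Y)-W)\varphi_s(\theta-Y)]. \tag{9}$$
As $s\downarrow0$ this tends to $-2\kappa\bar w(\theta)f(\theta)<0$, contradicting minimality. ∎

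**Lemma 1.** *Let $\gamma=1$. The infimum of $\tau$ over regularized solutions equals the optimal value $\tau_\star$. If the law of $W$ is a mixture of two fixed laws, $\tau_\star$ is upper semicontinuous in the mixing weight.*

*Proof.* Take an optimizer. At fixed $(\theta,\sigma)$, Gaussian integration by parts gives $\partial\mathcal E/\partial(\tau^2)=\mathbb E\,g_s'(Y)^2\le d<\alpha$. So $\Delta+\mathcal E(\tau',\theta,\sigma)<\alpha\tau'^2$ for every $\tau'\in(\tau_\star,\sigma)$.

The variable $|w+\sigma Z|$ is stochastically increasing in $|w|$. Hence (7) gives $D(t\theta,t\sigma)\le t^2D(\theta,\sigma)<\Delta$ for $0<t<1$. For $t$ near one, both strict inequalities hold at $(\tau',t\theta,t\sigma)$, and they survive a small change of the mixing weight. Descent gives a regularized solution with $\tau<\tau'$. ∎

By Section II-B, the limiting risk of the actual infinite ensemble of subsampled lassos therefore has no minimizer with $\lambda>0$ exactly when every optimizer interpolates.

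## IV. Phase transition to an ensemble of interpolators

Let $W=0$ with probability $1-\rho$, and let $W=V$ otherwise. The law of $V$ is fixed and sub-Gaussian, with $\mathbb EV^2>0$. Put $K=\mathbb EV^4/(\mathbb EV^2)^2$ and
$$\alpha_c(\rho)=\frac{2k_\gamma}K\,\rho\log\frac1\rho,\qquad k_\gamma=\begin{cases}2,&\gamma=1,\\1,&0<\gamma<1.\end{cases} \tag{10}$$

**Theorem 2 (the transition and its location).** *Fix $\Delta>0$, $\gamma\in(0,1]$, and the sub-Gaussian law of $V$.*

*(a) For every $\rho\in(0,1)$ there are $0<\alpha_-\le\alpha_+<\infty$ such that every optimizer is interpolating if $\alpha<\alpha_-$, and every optimizer is regularized if $\alpha>\alpha_+$.*

*(b) For every $\varepsilon\in(0,1)$ and all sufficiently small $\rho$, one can take $\alpha_\pm=(1\pm\varepsilon)\alpha_c(\rho)$.*

The proof occupies Sections IV-A to IV-D. All limits are taken along sequences of parameters, and constants do not depend on $\alpha$ or on a varying $\rho$.

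### A. Estimates for a strongly smoothed denoiser

Put $\zeta=\theta/\sigma$, $r=\tau^2/\sigma^2$, $\Lambda=\varphi(\zeta)/\bar\Phi(\zeta)$, and $\beta=\Lambda/\sigma$. Recall that $\zeta<\Lambda\le\zeta+1$, and that $\Lambda$ and $\Lambda(\Lambda-\zeta)$ are bounded away from zero.

Let $d_j=g_\sigma^{(j)}(0)$, so that $d_1=2\kappa\bar\Phi(\zeta)$ and $d_3=2\kappa\zeta\varphi(\zeta)/\sigma^2$. We normalize the gain, the slope, and the cubic term by
$$\Gamma=\frac{\tau^2(m_2-\mathcal E)}{m_2^2},\qquad x=\frac{\tau^2d_1}{m_2},\qquad b=\frac{\tau^2d_3}{d_1}=r\zeta\Lambda,\qquad b_*=\frac{m_4}{m_2\tau^2}.$$
The number $b_*$ will be the ideal value of $b$.

Log-concavity gives $\bar\Phi(\zeta+v)\le\bar\Phi(\zeta)e^{-\Lambda v}$ for all real $v$. Together with (5), this yields, for $y\ge0$,
$$d_1\le g_\sigma'(y)\le d_1\cosh\beta y,\qquad g_s(y)\le g_\sigma(y)\le d_1\frac{\sinh\beta y}\beta. \tag{11}$$
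Also, $m_2-\mathcal E=2\,\mathbb E[Wg_\sigma(W)]-\mathbb E\,g_s(Y)^2\le2\,\mathbb E[W^2g_\sigma'(W)]$. Splitting at $|W|=\sigma$ gives
$$m_2-\mathcal E\le m_2\big[4\bar\Phi(\zeta-1)+Ce^{-\sigma^2/C}\big]. \tag{12}$$

**Lemma 2.** *Suppose that $\beta\to0$, so that $\beta^2\tau^2b_*\to0$.*

*(i) $\Gamma\le2x\,[1+(1+o(1))\beta^2\tau^2b_*/6]-x^2(1+b^2/6)$.*

*(ii) If $d_1\to0$, then $D=(1+o(1))d_1\sigma^2-(1+o(1))m_2$.*

*(iii) If $m_2\le\tau^2$ and $\beta\tau=O(1)$, then $\Gamma\ge2x-O(x^2)$.*

*(iv) If $\zeta\to\infty$ and $b\to0$, then*
$$\Gamma\ge2x\,[1+(1+o(1))bb_*/6]-x^2\,[1+(1+o(1))b^2/6+O(\rho b_*)].$$

*Proof.* (i) By (11), $\mathbb E[Wg_\sigma(W)]\le d_1[m_2+(1+o(1))\beta^2m_4/6]$. Since $g_s^2$ increases with $|y|$, the Hermite expansion gives
$$\mathbb E\,g_s(Y)^2\ge\mathbb E\,g_s(\tau Z)^2=\sum_{j\text{ odd}}\frac{\tau^{2j}d_j^2}{j!}\ge\tau^2d_1^2\Big(1+\frac{b^2}6\Big). \tag{13}$$

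(ii) By (11), $d\sim d_1$ and $\mathbb E[Wg_\sigma(W)]=o(m_2)$. Moreover,
$$\mathbb E\,g(U)^2=4\kappa^2\sigma^2\,\mathbb E\int_0^\infty v\,\bar\Phi(\zeta+v-W/\sigma)\,dv\le\frac{2\kappa}{\Lambda^2}\,d_1\sigma^2\,\mathbb E\cosh\beta W.$$
Finally, $d_1\to0$ forces $\kappa/\Lambda^2\to0$.

(iii) By (11), $\mathbb E[Wg_\sigma(W)]\ge d_1m_2$ and $\mathbb E\,g_s(Y)^2\le d_1^2\,\mathbb E[Y^2\cosh^2\beta Y]=O(\tau^2d_1^2)$.

(iv) For $w\ge0$, (5) gives $g_\sigma''(w)\ge d_3we^{-w^2/2\sigma^2}$. Since $\sigma\to\infty$,
$$\mathbb E[Wg_\sigma(W)]\ge d_1m_2+(1-o(1))d_3m_4/6.$$
As $j!\ge6(j-2)!$ for $j\ge3$, the series in (13) is at most $\tau^2d_1^2+\tau^4\,\mathbb E\,g_s''(\tau Z)^2/6$. Because $r\to0$ and $r\zeta^2\to0$, (5) shows that $g_s''(\tau Z)/(\tau d_3)\to Z$ in $L^2$.

It remains to show that $\mathbb E\,g_s(Y)^2-\mathbb E\,g_s(\tau Z)^2=O(\rho d_1^2)$. For $\tau\le1$, the difference is at most $\rho\,\mathbb E\,g_s(V+\tau Z)^2$, and (11) applies. For $\tau>1$, write the density of $Y$ as $\varphi_\tau(y)\,\mathbb E[e^{-W^2/2\tau^2}\cosh(yW/\tau^2)]$ and use $\cosh v\le1+\frac12v^2\cosh v$. The difference is then at most $\mathbb E[W^2Y^2g_s(Y)^2]/(2\tau^4)$. Since $\beta\tau\to0$, (11) applies again. ∎

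### B. Location of the optimizers

For an optimizer, Theorem 1 gives $\Delta\le\alpha\tau^2\le\Delta+m_2$. Put
$$L=\log\frac{\tau^2}{m_2},\qquad b_0=\frac{k_\gamma Lm_2}{\Delta+m_2},\qquad\text{so that}\qquad\frac{b_0}{b_*}=\frac{k_\gamma\rho L}{K\alpha}\cdot\frac{\alpha\tau^2}{\Delta+m_2}. \tag{14}$$

Suppose that $L\to\infty$. We compare the optimizer with *trial pairs* at the same $\tau$. Fix $\delta\in(0,1)$ and choose $x\in[L^{-2},1]$ with $\rho x\to0$. Set $d_1=xe^{-L}$ and $\sigma^2=\delta\Delta/d_1$, and let $\zeta$ be the unique solution of
$$2\bar\Phi(\zeta)=d_1(1+\nu\zeta\sigma). \tag{15}$$
Then $r=xm_2/(\delta\Delta)\to0$ and $\log\sigma\sim L/2$. Taking logarithms in (15) gives $\zeta^2\sim k_\gamma L$. This is the source of the factor two between the lasso and the other elastic nets. Consequently
$$\beta\to0,\qquad\beta^2\tau^2\sim b\sim k_\gamma Lxm_2/(\delta\Delta). \tag{16}$$
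By Lemma 2(ii), the trial pair is eventually admissible.

**Lemma 3.** *Consider optimizers with $L\to\infty$ and $\sigma^2/L\to\infty$. Then $\beta\to0$, $\zeta^2\asymp L$, and*
$$\min(\Gamma,x)\ge\frac1{C(1+\rho L)},\qquad b^2\le C(1+\rho L),\qquad b\ge(1-o(1))\,xb_0.$$
*If the optimizers interpolate, then $b\sim xb_0$. If $\rho L\to0$, then $x\to1$.*

*Proof.* Take the trial pair with $\delta=1/2$ and $x=x_0/(1+\rho L)$. By (16), $\beta\tau$ is bounded independently of the constant $x_0\le1$. For small $x_0$, Lemma 2(iii) gives $\Gamma\ge x$. If $\rho L\to0$, the trial pair with $x=1$ has $\Gamma\ge1-o(1)$, by Lemma 2(iv). By Theorem 1, the optimizer's $\Gamma$ is at least as large as these values.

From now on all symbols refer to the optimizer. By (12),
$$e^{-L}/(CL)\le4\bar\Phi(\zeta-1)+Ce^{-\sigma^2/C}.$$
Hence $\zeta^2=O(L)$ and $\beta\to0$. Lemma 2(i) now gives $\Gamma\le(2+o(1))x-x^2(1+b^2/6)$. This yields the lower bound on $x$, the upper bound on $b^2$, the bound $x\le3$, and the last claim.

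In particular $\log(1/d_1)\sim L$. Lemma 2(ii) and (6) give $d_1\sigma^2\le(1+o(1))(\Delta+m_2)$, so $\log\sigma\le(\frac12+o(1))L$. Equation (15) holds for every pair, and so $\zeta^2\ge(k_\gamma-o(1))L$. Substituting into $b=xm_2\zeta\Lambda/(d_1\sigma^2)$ proves the lower bound on $b$. If $D=\Delta$, each inequality in this paragraph is an asymptotic equality. ∎

### C. The interpolating phase

Lemma 3 bounds $b$ from below. At a regularized optimizer, stationarity bounds it from above.

**Lemma 4.** *For regularized optimizers with $\zeta\to\infty$ and $\beta\to0$,*
$$(1-\rho)\,e^{-r^2\zeta^2/(1-r^2)}\,xb\le(1+o(1))\,b_*.$$

*Proof.* Define
$$F(u)=\frac{\mathbb E[g_s(Y)\varphi_s(u-Y)]}{\varphi_\sigma(u)},\qquad G(u)=\frac{\mathbb E[W\varphi_s(u-Y)]}{\varphi_\sigma(u)},\qquad\psi=(1+\nu g)\varphi_\sigma.$$
By Proposition 1 and Theorem 1, $(\theta,\sigma)$ is an interior minimum of $\mathcal E$. Equations (9) and (8) give $F(\theta)=G(\theta)$ and $\int_\theta^\infty(F-G)\psi=0$. Therefore
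$$\int_\theta^\infty\Big[F(u)-\frac u\theta F(\theta)\Big]\psi(u)\,du=\int_\theta^\infty\Big[G(u)-\frac u\theta G(\theta)\Big]\psi(u)\,du. \tag{17}$$
Conditioning on $(W,U)$ gives, with $t^2=\sigma^2(1-r^2)$,
$$F(u)=\mathbb E\big[e^{uW/\sigma^2-W^2/2\sigma^2}g_t(ru+(1-r)W)\big],\qquad G(u)=\mathbb E\big[We^{-W^2/2\sigma^2}\sinh(uW/\sigma^2)\big].$$

If $H$ is convex on $[0,\infty)$ and $H(0)=0$, then $(H/u)'=u^{-2}\int_0^uvH''(v)\,dv$. For $u\ge\theta$ this implies
$$\frac{u-\theta}\theta\int_0^\theta vH''(v)\,dv\le H(u)-\frac u\theta H(\theta)\le\frac{u-\theta}\theta\int_0^uvH''(v)\,dv. \tag{18}$$

*The left side of (17).* Let $w\ge0$ and $\ell=(1-r)w$. The values $W=\pm w$ contribute to $F(u)$ a positive multiple of
$$\cosh\frac{uw}{\sigma^2}\,[g_t(ru+\ell)+g_t(ru-\ell)]+\sinh\frac{uw}{\sigma^2}\,[g_t(ru+\ell)-g_t(ru-\ell)].$$
For $u\ge0$ both brackets are nonnegative, and the second is nondecreasing.

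If $w\le\sigma$, then $\ell\le t$, so the even function $\varphi_t(\cdot+\ell)+\varphi_t(\cdot-\ell)$ is unimodal. By (5), the first bracket is then convex on $[0,\infty)$, and it vanishes at zero. The whole expression divided by $u$ is therefore nondecreasing. Such $w$ contribute nonnegatively to the left side of (17).

For the atom at zero, apply (18) to $H(u)=g_t(ru)$. By (5), $g_t''(v)\ge d_3v\,e^{-r^2\zeta^2/(1-r^2)}$ on $[0,r\theta]$.

The part of $F$ coming from $|W|>\sigma$ is nonnegative. Its value at $\theta$ is at most
$$R:=e^{\zeta^2/2}\,\mathbb E[\theta+|W|;\,|W|>\sigma]\le C\rho\theta\,e^{\zeta^2/2-\sigma^2/C}.$$
Combining the three parts gives
$$F(u)-\frac u\theta F(\theta)\ge(u-\theta)\frac{\theta^2}{3\sigma^6}(1-\rho)e^{-r^2\zeta^2/(1-r^2)}\tau^6d_3-\frac u\theta R.$$

*The right side of (17).* Applying (18) to $G$ gives
$$G(u)-\frac u\theta G(\theta)\le(u-\theta)\frac{\theta^2}{3\sigma^6}\Big(\frac u\theta\Big)^3\mathbb E\Big[W^4\cosh\frac{uW}{\sigma^2}\Big].$$

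*Comparison.* Write $u=\sigma(\zeta+\xi)$, and give $\xi>0$ the density proportional to $(u-\theta)\psi(u)$, independently of $V$. Then (17) implies
$$(1-\rho)e^{-r^2\zeta^2/(1-r^2)}\tau^6d_3\le\rho\,\mathbb E\Big[\Big(1+\frac\xi\zeta\Big)^3V^4\cosh\frac{(\zeta+\xi)V}\sigma\Big]+\frac{3\sigma^6R}{\theta^3}\cdot\frac{\int_\theta^\infty u\psi}{\int_\theta^\infty(u-\theta)\psi}.$$
The density of $\xi$ is proportional to $\xi(1+\nu\kappa\sigma\xi)e^{-\zeta\xi-\xi^2/2}$. Its ratio to $\xi^2e^{-\xi^2/2}$ is decreasing, so $\xi$ is stochastically smaller than a chi variable with three degrees of freedom. Since $V$ is sub-Gaussian, dominated convergence bounds the first term by $(1+o(1))m_4$.

The factor $1+\nu g$ is nondecreasing, so the ratio of integrals is at most $1+\zeta/(\Lambda-\zeta)=O(\zeta^2)$. The second term is therefore $O(\rho\sigma^4e^{\zeta^2/2-\sigma^2/C})=o(m_4)$. Finally, $\tau^6d_3/m_4=xb/b_*$. ∎

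*Proof of Theorem 2, claims on $\alpha_-$.* If a claim fails, there is a sequence of regularized optimizers of one of two kinds: $\rho$ is fixed and $\alpha\to0$, or $\rho\to0$ and $\alpha<(1-\varepsilon)\alpha_c$.

In both cases $\tau\to\infty$, $L\to\infty$, and $L=O(\log\tau)$. As $\sigma\ge\tau$, Lemma 3 applies. It gives $r\to0$ and $r^2\zeta^2=b^2/\Lambda^2=O(\rho+1/L)$. Lemmas 3 and 4 together yield
$$x^2b_0/b_*\le C,\qquad\text{and}\qquad x^2b_0/b_*\le1+o(1)\ \text{ if }\rho\to0.$$

Suppose that $\rho L\to0$ along a subsequence. Then $\rho\to0$, $x\to1$, and $L\ge(2-o(1))\log(1/\rho)$. By (14), $\alpha\ge(1-o(1))\alpha_c$, a contradiction.

Otherwise $\rho L$ is bounded away from zero. The lower bound on $x$ and (14) give
$$\alpha\ge\frac{\rho L}{C(1+\rho L)^2}\ge\frac1{CL}.$$
This contradicts $\alpha\le C/\tau^2$ and $L=O(\log\tau)$. ∎

### D. The regularized phase

*Proof of Theorem 2, claims on $\alpha_+$.* By Theorem 1, an optimizer that is not regularized is interpolating. So if a claim fails, there is a sequence of interpolating optimizers of one of two kinds: $\rho$ is fixed and $\alpha\to\infty$, or $\rho\to0$ and $\alpha>(1+\varepsilon)\alpha_c$. Since $D=\Delta$, we have $\sigma^2\ge d\sigma^2\ge\Delta$. After passing to a subsequence, one of the following cases holds.

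*Case 1: $\rho$ is fixed and $\tau\to0$, or $\rho\to0$ and $\tau^2\le\sqrt\rho$.* We have
$$1-g_\sigma'(w)=1-\kappa+\kappa\,\mathbb P(|w+\sigma Z|\le\theta)\ge(1-d_1)e^{-w^2/2\Delta}.$$
Also $\operatorname{Var}(g_s(Y)\mid W)\ge\tau^2g_\sigma'(W)^2\ge\tau^2d_1^2$. Put $A=\mathbb E[V^2e^{-V^2/\Delta}]>0$. The bias–variance decomposition gives
$$\mathcal E\ge A\rho(1-d_1)^2+\tau^2d_1^2\ge\tau^2\frac{A\rho}{A\rho+\tau^2}. \tag{19}$$

On the other hand, $g(u)-w=\kappa(S_\theta(u)-w-\nu\theta w)$. As in the classical bound for soft thresholding [13], Stein's identity gives $\mathbb E(g(w+\tau Z)-w)^2\le\tau^2+\theta^2(1+\nu|w|)^2$. By Theorem 1, for every $z>0$,
$$\mathcal E\le\mathcal E_1(z\tau,\tau)\le\tau^2\big[(1-\rho)\,\mathbb ES_z(Z)^2+\rho(1+Cz^2)\big].$$
For fixed $\rho$, the bracket is below one for small $z$, whereas (19) gives $\mathcal E/\tau^2\ge1-o(1)$. For $\rho\to0$, the choice $z^2=2\log(1/\rho)$ makes the bracket $O(\rho\log(1/\rho))$, whereas (19) gives $\mathcal E/\tau^2\ge\sqrt\rho/C$. Both are contradictions.

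*Case 2: $\rho\to0$ and $\tau^2>\sqrt\rho$.* Here $L\to\infty$ and $L\le(2+o(1))\log(1/\rho)$, so $\rho L\to0$. Stein's identity gives
$$d=\mathbb E[Z(g_s(Y)-W)]/\tau\le\sqrt{\mathcal E}/\tau\le e^{-L/2}.$$
Hence $\sigma^2\ge\Delta e^{L/2}$, and Lemma 3 gives $\beta^2\tau^2\sim b\sim b_0\to0$. By (14), $b_0/b_*\le(1+o(1))/(1+\varepsilon)$. Maximizing the bound of Lemma 2(i) over $x$ yields
$$\Gamma\le1+\tfrac16(2b_0b_*-b_0^2)+o(b_0b_*).$$

Now take the trial pair with $x=1$ and $\delta=1/(1+\varepsilon)$. By (16), its cubic term is $b\sim(1+\varepsilon)b_0$. Since $\rho=o(b_0)$, Lemma 2(iv) shows that its gain is at least
$$1+\tfrac16\big(2(1+\varepsilon)b_0b_*-(1+\varepsilon)^2b_0^2\big)-o(b_0b_*).$$
This exceeds the optimizer's gain by at least $\big(\frac{\varepsilon^2}{6(1+\varepsilon)}-o(1)\big)b_0b_*$, contradicting Theorem 1. ∎

### E. Size of the gain

The zero estimator has $\mathcal E=m_2$. When data are scarce, the optimal ensemble improves on it by an amount almost linear in $\alpha$. A single estimator improves on it by less than any power of $\alpha$.

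**Proposition 2.** *In the setting of Theorem 2, fix $\rho\in(0,1)$. For small $\alpha$, every optimizer satisfies $m_2-\mathcal E\ge\alpha/(C\log(1/\alpha))$. Every solution without resampling satisfies $m_2-\mathcal E\le C\exp(-\alpha^{-1/3}/C)$.*

*Proof.* The first claim is the bound on $\Gamma$ in Lemma 3.

For the second, $\sigma^2=\tau^2\ge\Delta/\alpha$. By Jensen's inequality,
$$\mathbb E\,g(Y)^2\ge\mathbb E\,g(\tau Z)^2\ge\kappa d_1\tau^2(\Lambda-\zeta)^2.$$
Suppose that $\zeta\le\delta\tau^{1/3}$ for a small constant $\delta$. For large $\tau$, the right side is at least $d_1/(C\delta^2)$, while (11) gives $2\,\mathbb E[Wg_\sigma(W)]\le3d_1m_2$. Then $m_2-\mathcal E<0$. For larger $\zeta$, apply (12). ∎

## V. Non-uniqueness of the optimizer

Let $\gamma=1$ and $V\sim\mathcal N(0,1)$, and fix $\alpha>1$. Parametrize the fraction of zeros by $1-\rho=a\sqrt{\Delta/(\alpha-1)}$, and define
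$$T_\alpha=\max_{x>0}\Big[2x-x(x+\alpha-1)\arcsin\frac x{x+\alpha-1}\Big],\qquad a_c=\sqrt{\pi T_\alpha/2}-1.$$
Taking $x=2/\pi$ shows that $T_\alpha>2/\pi$, so $a_c>0$.

**Theorem 3 (a discontinuous transition).** *In this setting the following hold.*

*(a) Fix $a>0$ and let $\Delta$ be sufficiently small. Every optimizer is interpolating if $a<a_c$, and regularized if $a>a_c$.*

*(b) For all sufficiently small $\Delta$, there is a value $a=a(\Delta)$ with both an interpolating and a regularized optimizer. As $\Delta\to0$, $a(\Delta)\to a_c$. The fraction $\mathbb P(c>0)$ of the data used by a member tends to $1/\alpha$ for the first optimizer and to $1$ for the second.*

*Proof.* Consider optimizers along a sequence on which $\Delta\to0$ and $a$ has a finite positive limit. By Theorem 1, $\Delta/\alpha\le\tau^2\le\Delta/(\alpha-1)$.

*Step 1: the limiting problem.* Put $z=\theta/\sqrt{1+\sigma^2}$. In this section, define $x$ by $\mathbb P(|Z|\le z)=\tau^2x$. Concavity of $v\mapsto\mathbb P(|Z|\le v)$ gives
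$$\mathbb P(|U|\le\theta)\le\tau^2x\big[\rho+(1-\rho)\sqrt{1+\sigma^{-2}}\big]\le C\tau^2x.$$
The first Hermite coefficient gives $\mathbb E\,h_s(Y)^2\ge\rho\tau^4x^2$. Since $\mathcal E<\tau^2$, (7) forces $x=O(1)$ and $\mathcal E=\tau^2-O(\tau^4)$. Thus $\tau^2\sim\Delta/(\alpha-1)$ and $1-\rho\sim a\tau$.

Now consider any pair with $\sigma\ge\tau$ and $0<x\le C$. Then $z\sim\sqrt{\pi/2}\,\tau^2x$ and $\theta/\sigma=O(\tau)$. Hence
$$\mathbb P(|U|\le\theta)=\tau^2x\,(1+a\tau/\sigma+o(1)).$$
Let $e_j(z)$ be the orthonormal Hermite coefficients of $v\mapsto(v-S_z(v))/z$, and let $q=(1+\tau^2)/(1+\sigma^2)$. Then
$$\mathbb E\,h_s(V+\tau Z)^2=(1+\tau^2)z^2\sum_{j\ge1}e_j(z)^2q^{j-1}. \tag{20}$$
As $z\to0$, the expanded function converges to the sign function in $L^2$. So the series converges to $2\arcsin(q)/(\pi q)$, uniformly in $q\in(0,1]$. The atom at zero contributes at most $1-\rho$ times (20) to $\mathbb E\,h_s(Y)^2$, and $\mathbb E\,h(U)^2\le\theta^2$. Substituting into (7) gives
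$$T:=\frac{\tau^2-\mathcal E}{\tau^4}=2x\Big(1+\frac{a\tau}\sigma\Big)-x^2\frac{\arcsin q}q+o(1),\qquad\frac D{\tau^2}=\sigma^2x\Big(1+\frac{a\tau}\sigma+o(1)\Big)+o(1). \tag{21}$$

*Step 2: two branches.* The pair with $\sigma=\tau$ and $x=2(1+a)/\pi$ is eventually admissible. So is every fixed $(x,\sigma)$ with $\sigma^2x<\alpha-1$. The optimizer therefore satisfies
$$T\ge\max\{\tfrac2\pi(1+a)^2,\ T_\alpha\}-o(1). \tag{22}$$
In particular $x$ is bounded away from zero, and then (6) shows that $\sigma$ is bounded. Pass to a subsequence on which $\sigma$ converges.

If $\sigma\to0$, then (21) gives $T\le\frac2\pi(1+a\tau/\sigma)^2+o(1)$. By (22), $\sigma/\tau\to1$ and $\lim a\ge a_c$. Also $D=o(\Delta)$, so the optimizer is regularized. By Cauchy–Schwarz and (4),
$$\mathbb P(c>0)\ge(\mathbb Ep)^2/\mathbb Ep^2\ge\tau^2/\sigma^2\to1.$$

If $\sigma$ has a positive limit, then $\sigma^2x\le\alpha-1+o(1)$. Since $\arcsin(q)/q$ is increasing, $T\le T_\alpha+o(1)$. By (22), $\lim a\le a_c$.

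In this second case, differentiate $\mathcal E$ in $\sigma$ at fixed $(\tau,z)$. For the Gaussian component of $W$, the probability in (7) is constant. Every term of (20) is nonincreasing, and $e_3(z)$ has a nonzero limit. So the derivative of (20) is at most $-\tau^4/C$. The atom contributes $O((1-\rho)\tau^4)$, because $h_s$, $\theta/\sigma$, and their derivatives are $O(\tau^2)$. Thus the derivative of $\mathcal E$ is negative, and minimality forces $D=\Delta$. The optimizer is interpolating, and $\mathbb P(c>0)=d/\alpha\to1/\alpha$. This proves (a).

*Step 3: coexistence.* Fix a small $\Delta$ and let $a$ range over $[a_c/2,\,2a_c]$. Step 2 applies to every sequence, so the optimizers lie in a bounded set. Each is either regularized with $\sigma\le2\tau$, or interpolating with $\sigma\ge3\tau$.

By Proposition 1 and Lemma 1, a limit of optimizers along convergent values of $a$ is again an optimizer. Hence the values of $a$ that admit each of the two kinds form two closed sets. These sets cover the interval, and by (a) neither is empty. They therefore intersect. The limits in (b) follow from Step 2. ∎

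## VI. Summary and discussion

At a fixed positive $\ell_1$-ratio, the transition observed in [3] is an exact property of the SE for every signal with an atom at zero and a sub-Gaussian nonzero part. In the sparse limit at fixed noise, its location depends on the nonzero entries only through their uncentered kurtosis. For the lasso with a nearly dense Gauss–Bernoulli signal, $\alpha>1$, and small noise, two very different ensembles can be optimal at once.

Three limitations remain. First, the theorems concern the SE. We have invoked its exactness only for the subsampled lasso with $\lambda>0$, and have not proved it for Poisson weights. Second, for fixed $\rho$ we have not shown that a single value of $\alpha$ separates the two phases. Third, we have not optimized over $\gamma$, although the numerical results of [3] show a transition in that case too.
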